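# Order-Lipschitzian properties of ellipsoids in $L^2$ and stability of their efficient points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nondegenerate ellipsoids $Q(u)^{1/2}B$, where $B$ is the unit ball of $L^2$ and $u$ is a parameter. This multifunction is both upper and lower order-Lipschitz if and only if the diagonal blocks of the difference quotients of $Q$ have uniformly square summable norms. In infinite dimensions, every such ellipsoid has an order-Lipschitz perturbation whose efficient points are not upper order-Lipschitz. For $Q(u)=Q_0+uS$, with $Q_0$ the identity or a diagonally dominant operator, the efficient points are order-Lipschitz if and only if $S$ is Hilbert–Schmidt. We also characterize the ellipsoids whose efficient points are order-calm under all norm-Lipschitz perturbations of $Q$. There are none in $\ell^2$, while in $L^2(0,1)$ they exist arbitrarily close to the ball.

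**Keywords:** vector optimization, order-Lipschitz multifunctions, efficient points, ellipsoids, factorization of quadratic forms.

## 1. Introduction

Stability of efficient points is usually measured in norm, see Bednarczuk (2002, 2007) and, for convex problems, Tanino (1988), Lucchetti and Miglierina (2004). Building on Papageorgiou (1983), Bednarczuk (2003) introduced order-Lipschitzian properties of multifunctions, in which the error is confined to an order interval. In a function space this is a pointwise error bound. Her main theorem passes from upper and lower order-Lipschitz continuity of a multifunction $\Gamma$ to upper order-Lipschitz continuity of its efficient point mapping $\mathcal M$. The cone may have empty interior, but the unperturbed set must satisfy a weak compactness condition and have the order containment property with linear rate.

The unit ball of an infinite-dimensional $L^2$ space does not have the order containment property (Example 2.1). Yet balls and ellipsoids are the outcome sets of linear vector problems with an energy constraint, and their efficient points depend Lipschitz continuously on the data in norm. This suggests the following question. *When is a moving ellipsoid order-Lipschitz, and do its efficient points inherit this property?*

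Theorem 3.1 answers the first part, and Theorem 3.2 determines which spectra an admissible perturbation can have in $\ell^2$ and in $L^2(0,1)$. Theorem 4.1 shows that in infinite dimensions the inheritance fails at every nondegenerate ellipsoid. Theorem 4.2 gives the exact condition for $\mathcal M$ to be order-Lipschitz at the ball and at diagonally dominant ellipsoids. Theorem 4.3 characterizes the ellipsoids at which order-calmness of $\mathcal M$ needs no order assumption on the perturbation.

The closest earlier result to Theorem 3.1 is the factorization theorem of Pisier (1986). In the form given by Kalton and Montgomery-Smith (1993, Theorem 4.2, with $s=2$, $q=4$), it covers the case of one positive semidefinite operator. We use Pisier's idea of extracting a density from an almost extremal family. Our forms are indefinite, however, and need not be differences of forms covered by his theorem (Remark 1). The proof of Theorem 4.1 relies on this larger class.

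In what follows $U\ne\{0\}$ is a normed space, $(\Omega,m)$ is a $\sigma$-finite measure space, and $Y=L^2(m)\neq\{0\}$ is real, with closed unit ball $B_Y$. It is ordered by the cone $\mathcal K$ of nonnegative functions, so that $[-\ell,\ell]=\{y\mid |y|\le\ell\}$. Subsets of $\Omega$ are measurable, and $P_E$ is multiplication by the indicator of $E$. A *disjoint sequence* is a sequence of unit vectors of $\mathcal K$ with pairwise disjoint supports. One exists whenever $\dim Y=\infty$. The letter $C$ denotes constants which may change from line to line.

## 2. Order-Lipschitzian properties of ellipsoid-valued mappings

We fix $u_0\in U$ and write $t=\|u-u_0\|$.

**Definition 2.1** (Bednarczuk, 2003) *A mapping $\Gamma:U\rightrightarrows Y$ is*

*(i)* locally upper order-Lipschitz *(l.u.o-Lipschitz) at $u_0$ if, for some $r>0$ and $\ell\in\mathcal K$,*
$$\Gamma(u)\subset\Gamma(u_0)+t[-\ell,\ell]\quad\text{whenever } t\le r;\tag{1}$$

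*(ii)* locally lower order-Lipschitz *(l.l.o-Lipschitz) at $u_0$ if the same holds with $\Gamma(u)$ and $\Gamma(u_0)$ interchanged;*

*(iii)* order-calm *at $(u_0,y_0)$, $y_0\in\Gamma(u_0)$, if (1) holds with $\Gamma(u)\cap V$ on the left, for some neighbourhood $V$ of $y_0$.*

We call $\Gamma$ *order-Lipschitz* at $u_0$ if both (i) and (ii) hold. Since $\ell$ can be enlarged, one constant then serves for both.

Let $\mathcal Q$ be the set of bounded symmetric positive definite operators on $Y$ with bounded inverse. For $Q\in\mathcal Q$ the *ellipsoid* $\mathcal E(Q)=Q^{1/2}B_Y$ has the support function $\|\varphi\|_Q=\langle Q\varphi,\varphi\rangle^{1/2}$. Given $Q(u)\in\mathcal Q$ for $u$ near $u_0$, we put
$$\Gamma(u)=\mathcal E(Q(u)),\qquad \mathcal M(u)=\mathrm{Eff}(\Gamma(u)),\qquad Q_0=Q(u_0),\qquad S_u=\frac{Q(u)-Q_0}{t}\quad(u\ne u_0),$$
where $\mathrm{Eff}(A)=\{y\in A\mid A\cap(y-\mathcal K)=\{y\}\}$. A *linear family* is one with $U=\mathbb R$, $u_0=0$ and $Q(u)=Q_0+uS$, where $S$ is bounded and symmetric.

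If $y$ is efficient, then $y-\mathcal K$ misses the interior of the ellipsoid. By separation, $y$ minimizes some $\varphi\in\mathcal K\setminus\{0\}$ over the ellipsoid. Conversely, the minimizer of such a $\varphi$ is unique and hence efficient. Thus
$$\mathcal M(u)=\Big\{-\frac{Q(u)\varphi}{\|\varphi\|_{Q(u)}}\ \Big|\ \varphi\in\mathcal K\setminus\{0\}\Big\}.\tag{2}$$
In particular, if $\|Q(u)-Q_0\|=O(t)$, then the Hausdorff distance between $\mathcal M(u)$ and $\mathcal M(u_0)$ is $O(t)$.

**Proposition 2.1**

1. *$\Gamma$ is order-Lipschitz at $u_0$ if and only if there are $r>0$ and $\ell\in\mathcal K$ such that*
$$|\langle S_u\varphi,\varphi\rangle|\le\|\varphi\|\langle|\varphi|,\ell\rangle\quad\text{for }\varphi\in Y,\ 0<t\le r.\tag{3}$$
2. *If $\mathcal M$ is order-Lipschitz at $u_0$, then so is $\Gamma$. For a linear family it suffices that $\mathcal M$ be l.u.o-Lipschitz.*

*Proof.* 1. Ellipsoids and order intervals are convex and weakly compact, and $[-\ell,\ell]$ has the support function $\langle|\varphi|,\ell\rangle$. The two inclusions therefore amount to
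$$\big|\|\varphi\|_{Q(u)}-\|\varphi\|_{Q_0}\big|\le t\langle|\varphi|,\ell\rangle.\tag{4}$$
The sum $\|\varphi\|_{Q(u)}+\|\varphi\|_{Q_0}$ is at least $\|\varphi\|/C$, and under (4) it is at most $C\|\varphi\|$. Hence (3) and (4) are equivalent up to a scalar factor in $\ell$.

2. For $\varphi\in\mathcal K$ the minimum of $\langle\cdot,\varphi\rangle$ over $\mathcal M(u)$ is $-\|\varphi\|_{Q(u)}$. This gives (4), and then (3), for $\varphi\in\mathcal K$. For a linear family the upper inclusion alone gives $\|\varphi\|_{Q(u)}-\|\varphi\|_{Q_0}\le|u|\langle\varphi,\ell\rangle$, and (3) on $\mathcal K$ follows by differentiating at $0$ from both sides. Every quadratic form $q$ satisfies $q(\varphi)=2q(\varphi^+)+2q(\varphi^-)-q(|\varphi|)$, so (3) extends to $Y$ with $3\ell$ in place of $\ell$. ■

A set $A$ has the *$\ell$-order containment property*, $0\neq\ell\in\mathcal K$, if for each $\varepsilon>0$ there is $\delta>0$ such that $y-\delta\ell\in\mathrm{Eff}(A)+\mathcal K$ for all $y\in A\setminus(\mathrm{Eff}(A)+\varepsilon[-\ell,\ell])$.

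**Example 2.1** If $\dim Y=\infty$, then $B_Y$ has this property for no $\ell$. Let $(f_n)$ be a disjoint sequence and $\ell_n=P_{\{f_n=0\}}\ell$, so that $\ell_n\to\ell$. For $0<s<1$ put
$$y_n=sf_n-\sqrt{1-s^2}\,\ell_n/\|\ell_n\|\in B_Y.$$
Since $\mathrm{Eff}(B_Y)\subset-\mathcal K$ and $\langle f_n,\ell\rangle\to0$, we have $y_n\notin\mathrm{Eff}(B_Y)+[-\ell,\ell]$ for large $n$. If $y_n-\delta\ell\in B_Y+\mathcal K$, then pairing with $\ell_n$ gives $\sqrt{1-s^2}+\delta\|\ell_n\|\le1$. For any fixed $\delta>0$ this fails when $s$ is small and $n$ is large.

## 3. Block variation

We now eliminate the unknown function $\ell$ from (3).

**Definition 3.1** *For a nonempty family $\mathcal S$ of bounded symmetric operators let $\nu(E)=\sup_{S\in\mathcal S}\|P_ESP_E\|$. The* block variation *of $\mathcal S$ is*
$$v(\mathcal S)=\sup\Big(\sum_i\nu(E_i)^2\Big)^{1/2},$$
*where the supremum is over finite families of pairwise disjoint sets. We write $v(S)=v(\{S\})$.*

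The function $S\mapsto v(S)$ is a norm where it is finite, and it is lower semicontinuous in the operator norm. Moreover, $\|S\|\le v(S)\le\|S\|_{HS}$, where the last norm is the Hilbert–Schmidt norm. Hence the compact symmetric operators with $v(S)<\infty$ form a Banach space under $v$.

**Theorem 3.1** *There is $\ell\in\mathcal K$ such that*
$$|\langle S\varphi,\varphi\rangle|\le\|\varphi\|\langle|\varphi|,\ell\rangle\quad\text{for all }S\in\mathcal S,\ \varphi\in Y\tag{5}$$
*if and only if $v(\mathcal S)<\infty$. Every such $\ell$ satisfies $\nu(E)\le\|P_E\ell\|$ and $\|\ell\|\ge v(\mathcal S)$, and one can choose $\ell$ with $\|\ell\|\le5v(\mathcal S)$.*

*Consequently, $\Gamma$ is order-Lipschitz at $u_0$ if and only if $v(\{S_u\mid0<t\le r\})<\infty$ for some $r>0$.*

*Proof.* Applying (5) to functions supported in $E$ gives $\nu(E)\le\|P_E\ell\|$, and so $v(\mathcal S)\le\|\ell\|$. Conversely, let $v=v(\mathcal S)<\infty$. We may assume that $v>0$ and $\mathcal S=-\mathcal S$. We first find $w\in\mathcal K$ with
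$$\|w\|^2\le6v^2,\qquad \nu(E)\le\|P_Ew\|\quad\text{for all }E.\tag{6}$$

Let $\varepsilon>0$. Choose disjoint sets $E_i$ and $S_i\in\mathcal S$ such that the operators $A_i=P_{E_i}S_iP_{E_i}$ have norms $s_i>0$ with $\sum s_i^2\ge v^2-\varepsilon$. After a change of sign, $s_i$ lies in the spectrum of $A_i$. Thus there are unit vectors $\varphi_i$, supported in $E_i$, with $\|A_i\varphi_i-s_i\varphi_i\|\le\varepsilon s_i$.

For any set $E$ put $a_i=\|P_E\varphi_i\|^2$ and $\chi_i=\varphi_i-P_E\varphi_i$. Since $\|\varphi_i-2P_E\varphi_i\|=1$,
$$\nu(E_i\setminus E)\ge\langle A_i\chi_i,\chi_i\rangle=\langle A_i\varphi_i,\varphi_i-2P_E\varphi_i\rangle+\langle A_iP_E\varphi_i,P_E\varphi_i\rangle\ge s_i(1-3a_i-\varepsilon).$$
The sets $E$ and $E_i\setminus E$ are pairwise disjoint, and $((1-x)^+)^2\ge1-2x$. Therefore
$$v^2\ge\nu(E)^2+\sum_i s_i^2(1-6a_i-2\varepsilon).$$
The function $g_\varepsilon=6\sum s_i^2\varphi_i^2$ has integral at most $6v^2$, and we have shown that
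$$\nu(E)^2\le\int_Eg_\varepsilon\,dm+\varepsilon(1+2v^2)\quad\text{for all }E.\tag{7}$$

By Komlós (1967), a bounded sequence in $L^1$ has a subsequence whose arithmetic means converge almost everywhere. (The $\sigma$-finite case follows by passing to an equivalent probability measure.) Apply this to $(g_{1/n})$ and denote the limit by $w^2$, $w\geq 0$. Fatou's lemma gives $\|w\|^2\le6v^2$. By Egorov's theorem, the convergence is uniform on each of some sets $\Omega_j$ of finite measure which increase to almost all of $\Omega$. Averaging (7) yields $\nu(E\cap\Omega_j)\le\|P_Ew\|$. Since $P_{E\cap\Omega_j}\to P_E$ strongly, (6) follows.

Now fix $S\in\mathcal S$ and $\varphi\in Y$. For $s\ge0$ let
$$F_s=\{|\varphi|>sw\},\qquad\varphi_s=\operatorname{sgn}(\varphi)(|\varphi|-sw)^+.$$
The curve $s\mapsto\varphi_s$ is Lipschitz in $Y$, with right derivative $-\operatorname{sgn}(\varphi)P_{F_s}w$. Both $\varphi_s$ and this derivative are supported in $F_s$. By (6), for almost every $s$,
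$$\Big|\frac d{ds}\langle S\varphi_s,\varphi_s\rangle\Big|\le2\nu(F_s)\|\varphi\|\|P_{F_s}w\|\le2\|\varphi\|\int_{F_s}w^2\,dm.$$
As $s\to\infty$, $\varphi_s$ tends to $P_{\{w=0\}}\varphi$, on which the form vanishes by (6). Integration over $s$ gives $|\langle S\varphi,\varphi\rangle|\le2\|\varphi\|\langle|\varphi|,w\rangle$. So (5) holds with $\ell=2w$. The last assertion follows from Proposition 2.1. ■

**Example 3.1** By a *Rademacher system* we mean vectors $\rho_j=r_jg$, where $g\in\mathcal K$, $\|g\|=1$, and the $r_j$ are independent symmetric signs for the probability $\mu=g^2m$. For instance, take $2^N$ terms of a disjoint sequence, index them by $\sigma\in\{-1,1\}^N$, and put $\rho_j=2^{-N/2}\sum_\sigma\sigma_jf_\sigma$ for $j\le N$.

Let $\Pi$ be the orthogonal projection onto the closed span of a Rademacher system. For $p\geq 2$, Khintchine's inequality $\|\sum a_jr_j\|_{L^p(\mu)}\le\sqrt p\,(\sum a_j^2)^{1/2}$ and Hölder's inequality give
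$$\|P_E\Pi\|\le\sqrt p\,\mu(E)^{1/2-1/p}.\tag{8}$$
Taking $p=4$ we obtain, for symmetric $S$,
$$v(S)\le4\|S\|\quad\text{whenever }S=\Pi S\Pi.\tag{9}$$
In particular, stretching the ball of $L^2(0,1)$ along the span of all the Rademacher functions is order-Lipschitz, although the perturbation is not compact.

**Proposition 3.1** *Let $\dim Y=\infty$ and let $\zeta_n\in Y$, $\|\zeta_n\|\ge1$ for $n=1,2,\dots$ There is a compact symmetric operator $S$ with $v(S)<\infty$ and $\sum_n\|S\zeta_n\|^8=\infty$.*

*Proof.* Fix $N$ and an orthonormal system $e_1,\dots,e_N$ whose span $X$ contains $\zeta_1,\dots,\zeta_N$. Let $F$ be the union of the supports of a sufficiently remote tail of a disjoint sequence, so that $\|P_Fx\|\le\|x\|/2$ on $X$. Take a Rademacher system $\rho_1,\dots,\rho_N$ supported in $F$, and put
$$Rx=\sum_j\langle x,e_j\rangle\rho_j,\qquad S_N=R+R^*.$$
On $X$ we have $\|Rx\|=\|x\|$ and $\|R^*x\|\le\|P_Fx\|$. Hence
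$$\Big(\sum_{n\le N}\|S_N\zeta_n\|^8\Big)^{1/8}\ge\tfrac12N^{1/8}.$$
Let $\mu'$ be the probability with density $N^{-1}\sum e_j^2$. Then $\|RP_E\|^2\le\min\{1,N\mu'(E)\}$. By (8) with $p=16$,
$$\|P_ERP_E\|\le\|P_E\Pi\|\|RP_E\|\le4\mu(E)^{7/16}(N\mu'(E))^{1/16}.$$
Hölder's inequality now gives $v(S_N)\le8N^{1/16}$. Thus the continuous seminorms $S\mapsto(\sum_{n\le N}\|S\zeta_n\|^8)^{1/8}$ are not uniformly bounded with respect to $v$. The Banach–Steinhaus theorem yields the required $S$. ■

**Remark 1** If $S$ is positive semidefinite and $(f_n)$ is a disjoint sequence, then
$$\sum_n\|Sf_n\|^4\le\|S\|^2\sum_n\langle Sf_n,f_n\rangle^2\le\|S\|^2v(S)^2.$$
So the operator obtained from Proposition 3.1 with $\zeta_n=f_n$ is not a difference of positive semidefinite operators of finite block variation.

Block variation depends on the position of an operator relative to the cone. The next theorem shows what it implies for the spectrum alone.

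**Theorem 3.2** *Let $S$ be bounded and symmetric. There is an orthogonal operator $O$ such that $u\mapsto\mathcal E(I+uOSO^*)$ is order-Lipschitz at $0$*

*(i) in $Y=\ell^2$, if and only if $S$ is compact;*

*(ii) in $Y=L^2(0,1)$, if and only if $S$ is not Fredholm.*

*Proof.* By Theorem 3.1 we must decide when $v(OSO^*)<\infty$ for some $O$.

*Sufficiency.* In both cases $0$ is in the essential spectrum, so there is an orthonormal sequence $(e_n)$ with $\sum\|Se_n\|^2<\infty$. Let $P$ project onto its orthogonal complement. Then $S-PSP$ is Hilbert–Schmidt. We may thus replace $S$ by $PSP$ and assume that $\ker S$ is infinite-dimensional.

In case (ii), choose $O$ mapping $(\ker S)^\perp$ into the closed span of the Rademacher functions, and apply (9). This is possible because both subspaces have infinite codimension.

In case (i), write $S=\sum_{j\ge0}S_j$, where the $S_j$ are symmetric, have mutually orthogonal finite-dimensional ranges, and satisfy $\|S_j\|\le2^{-j}\|S\|$. Choose $O$ mapping these ranges onto spans of disjointly supported Rademacher systems which leave infinitely many coordinates unused. By (9), $v(OSO^*)\le8\|S\|$.

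*Necessity.* We may assume that $S$ itself satisfies (5). In $\ell^2$, $\langle|\varphi_n|,\ell\rangle\to0$ for every weakly null sequence $(\varphi_n)$. By Weyl's criterion the essential spectrum of $S$ is $\{0\}$, so $S$ is compact.

In $L^2(0,1)$ we may take $\ell>0$. The probability $\mu=\ell^2m/\|\ell\|^2$ is atomless, and the isometry $\varphi\mapsto\|\ell\|\varphi/\ell$ onto $L^2(\mu)$ commutes with all $P_E$. We therefore work in $L^2(\mu)$, where $\|P_ESP_E\|\le L\mu(E)^{1/2}$ for a constant $L>0$. Suppose that $S$ is Fredholm, with $\|S\psi\|\ge\sigma\|\psi\|$ on $(\ker S)^\perp$, $\sigma>0$. Put $b=\sqrt2L/\sigma$.

Fix $0<\delta<1$ and a set $E$ of measure $\delta$. The space $X=S(P_EL^2(\mu)\cap(\ker S)^\perp)$ is infinite-dimensional. The estimate for $E\cup F$ shows that
$$\|P_Fx\|\le b\sqrt\delta\,\|x\|\quad\text{for }x\in X,\ \mu(F)\le\delta.$$
Hence $\{|x|>b\|x\|\}$ contains no set of measure $\delta$, and so has measure less than $\delta$. Taking it as $F$, we obtain
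$$\|(|x|-b)^+\|\le b\sqrt\delta\,\|x\|+b\big|\|x\|-1\big|\quad\text{for }x\in X.\tag{10}$$

Apply (10) to $x=N^{-1/2}\sum_{j\le N}\gamma_jx_j$, where the $x_j\in X$ are orthonormal and the $\gamma_j$ are independent standard Gaussian variables. The variable $\|x\|^2$ has mean $1$ and variance $2/N$. So the right-hand side has root mean square at most $b(\sqrt\delta+\sqrt{2/N})$. The mean square of the left-hand side is
$$\int\kappa\Big(\frac1N\sum_j x_j^2\Big)d\mu,\qquad\text{where }\kappa(s)=\mathbb E\big((\sqrt s\,|\gamma_1|-b)^+\big)^2.$$
The function $\kappa$ is convex, since for $a\geq 0$ the function $((a\sqrt s-b)^+)^2$ has the nondecreasing derivative $a(a-b/\sqrt s)^+$. By Jensen's inequality,
$$0<\kappa(1)\le b^2\big(\sqrt\delta+\sqrt{2/N}\big)^2.$$
This is false for small $\delta$ and large $N$. ■

## 4. Order-Lipschitz continuity of efficient points

We first show that the containment assumption of Bednarczuk (2003) cannot simply be omitted at any ellipsoid, even when all perturbed sets are ellipsoids.

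**Theorem 4.1** *Let $\dim Y=\infty$. For every $Q_0\in\mathcal Q$ there is a compact symmetric operator $S$ such that, for the linear family $Q_0+uS$, the mapping $\Gamma$ is order-Lipschitz at $0$ and $\mathcal M$ is not l.u.o-Lipschitz at $0$.*

*Proof.* Suppose not. By Theorem 3.1, $\mathcal M$ is then l.u.o-Lipschitz for every compact symmetric $S$ with $v(S)<\infty$.

Let $(f_n)$ be a disjoint sequence, and let $\psi_n$ minimize $\|\psi+f_n\|_{Q_0}$ over $\psi\in\mathcal K$. Put
$$\zeta_n=\psi_n+f_n\in\mathcal K,\qquad k_n=Q_0\zeta_n,\qquad\beta_n=\|\psi_n\|_{Q_0}.$$
Then $1\le\|\zeta_n\|\le C$ and $\beta_n\le C$. The optimality conditions are $k_n\in\mathcal K$ and $\langle k_n,\psi_n\rangle=0$. The latter reads $-\langle Q_0\psi_n,f_n\rangle=\beta_n^2$. By (2) and the Cauchy–Schwarz inequality,
$$\langle\eta,\zeta_n\rangle\le0,\qquad\langle\eta,f_n\rangle\le-\langle\eta,\psi_n\rangle\le\beta_n\quad\text{for all }\eta\in\mathcal M(0).\tag{11}$$

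First take $S=\langle\cdot,a\rangle a$ with $a\in\mathcal K$, and let $\ell$ be the corresponding constant for $\mathcal M$. If $\psi_n\ne0$, pair $f_n$ with the point of $\mathcal M(u)$ given by $\varphi=\psi_n$ in (2). By (11), for small $|u|$,
$$\frac{\beta_n^2-u\langle a,\psi_n\rangle\langle a,f_n\rangle}{(\beta_n^2+u\langle a,\psi_n\rangle^2)^{1/2}}\le\beta_n+|u|\langle f_n,\ell\rangle.$$
Equality holds at $u=0$. Comparing left derivatives and dropping a nonnegative term gives $\langle a,\psi_n\rangle^2\le2\beta_n\langle f_n,\ell\rangle$. By Bessel's inequality, $\sum\langle a,\psi_n\rangle^4<\infty$. Since $Y=\mathcal K-\mathcal K$ and $\langle a,k_n\rangle=\langle Q_0a,\zeta_n\rangle$, we conclude that
$$\sum_n\big(\langle a,\zeta_n\rangle^4+\langle a,k_n\rangle^4\big)<\infty\quad\text{for every }a\in Y.\tag{12}$$

Next let $S$ be given by Proposition 3.1 for the sequence $(\zeta_n)$. Choose $\ell$ which satisfies (5) for $S$ and is also an upper order-Lipschitz constant of $\mathcal M$ for $|u|\le r$. By (2) and (11),
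$$-\langle(Q_0\pm rS)\varphi,\zeta_n\rangle\le C\|\varphi\|\langle\zeta_n,\ell\rangle\quad\text{for }\varphi\in\mathcal K.$$
Applying this to $\varphi^+$ and $\varphi^-$ we get, for all $\varphi\in B_Y$,
$$|\langle\varphi,S\zeta_n\rangle|\le C\big(\langle|\varphi|,k_n\rangle+\langle\zeta_n,\ell\rangle\big).$$
Polarization of (5) gives a second estimate on $B_Y$,
$$|\langle\varphi,S\zeta_n\rangle|\le C\big(\langle|\varphi|,\ell\rangle+\langle\zeta_n,\ell\rangle\big).$$
Use the first estimate for the part of $\varphi$ on $\{k_n\le\ell\}$, and the second for the rest. Since $\|k_n\wedge\ell\|^2\le\langle k_n,\ell\rangle$, this yields
$$\|S\zeta_n\|\le C\big(\langle k_n,\ell\rangle^{1/2}+\langle\zeta_n,\ell\rangle\big),$$
with $C$ independent of $n$. By (12), $\sum\|S\zeta_n\|^8<\infty$, contrary to the choice of $S$. ■

We call $Q_0\in\mathcal Q$ *diagonally dominant* if there is a linear operator $H$ with $H\mathcal K\subset\mathcal K$ and $\|H\|<1$ such that
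$$|\varphi-Q_0\varphi|\le H|\varphi|\quad\text{for all }\varphi\in Y.$$
The unit ball corresponds to $H=0$. For such $Q_0$ we have $|Q_0\varphi|\le(I+H)|\varphi|$ and, by the Neumann series, $|Q_0^{-1}\varphi|\le(I-H)^{-1}|\varphi|$. Thus $Q_0$ and $Q_0^{-1}$ map order intervals into order intervals.

**Theorem 4.2** *Let $Q_0$ be diagonally dominant. Then $\mathcal M$ is order-Lipschitz at $u_0$ if and only if there are $r>0$ and $\ell\in\mathcal K$ such that*
$$|S_u\varphi|\le\|\varphi\|\ell\quad\text{for }\varphi\in Y,\ 0<t\le r.\tag{13}$$
*For a linear family $Q_0+uS$ the following are equivalent:*

*(i) $\mathcal M$ is order-Lipschitz at $0$,*

*(ii) $\mathcal M$ is l.u.o-Lipschitz at $0$,*

*(iii) $S$ is Hilbert–Schmidt.*

*Proof. Sufficiency of (13).* Fix $\|H\|<\theta_0<1$. Replacing $\ell$ by $\sum_{n\ge0}\theta_0^{-n}H^n\ell$, we may assume that $H\ell\le\theta_0\ell$. Decrease $r$ so that $\theta=\theta_0+r\|\ell\|<1$, and put $b=(1-\theta)^{-1/2}$. For $t\le r$, both $A=Q_0$ and $A=Q(u)$ satisfy $\|\varphi\|\le b\|\varphi\|_A$ and
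$$|Aw-w|\le\theta s\ell\quad\text{whenever }|w|\le s\ell,\ s\geq 0.\tag{14}$$

Let $A,A'$ be these two operators, in either order. Take $\varphi\in\mathcal K$ with $\|\varphi\|_A=1$, and set
$$s=\frac{tb}{2(1-\theta)},\qquad w=\varphi\wedge s\ell,\qquad\psi_+=\varphi+s\ell,\qquad\psi_-=\varphi-w.$$
By (13) and (14),
$$\|\psi_+\|_{A'}^2\ge\langle A'\varphi,\varphi\rangle+2s\langle A'\ell,\varphi\rangle\ge1+\big(2s(1-\theta)-tb\big)\langle\varphi,\ell\rangle=1.$$
On the support of $\psi_-$ we have $w=s\ell$, so $Aw\ge(1-\theta)s\ell$ there. Hence
$$1\ge\langle A\psi_-,\psi_-\rangle+2\langle Aw,\psi_-\rangle\ge\|\psi_-\|_{A'}^2+\big(2s(1-\theta)-tb\big)\langle\psi_-,\ell\rangle=\|\psi_-\|_{A'}^2.$$
The segment joining $\psi_-$ and $\psi_+$ therefore contains a point $\psi\in\mathcal K$ with $\|\psi\|_{A'}=1$ and $|\psi-\varphi|\le s\ell$. Then
$$|A'\psi-A\varphi|\le|A'(\psi-\varphi)|+|(A'-A)\varphi|\le(2s+tb)\ell.$$
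In view of (2), this proves both inclusions.

*Necessity of (13).* By Proposition 2.1 and Theorem 3.1, there is $\ell_0\in\mathcal K$ such that $\|P_ES_uP_E\|\le\|P_E\ell_0\|$ for all $E$ and all small $t$. Put
$$W=Q_0^{-1}S_u,\qquad T=Q_0^{-1}Q(u)=I+tW,$$
so that $\|W\|\le C$. Apply $Q_0^{-1}$ to the two inclusions for $\mathcal M$, and use (2) and homogeneity. We obtain $\ell_1\in\mathcal K$, independent of $u$, such that
$$T\varphi\ge-t\|\varphi\|\ell_1\quad\text{for every }\varphi\in\mathcal K,\tag{15}$$
$$\text{for every }\psi\in\mathcal K\text{ there is }\varphi\in\mathcal K\text{ with }|T\varphi-\psi|\le t\|\psi\|\ell_1.\tag{16}$$
In (16), $\|\varphi-\psi\|\le Ct\|\psi\|\le\|\psi\|/2$ once $r$ is small.

Let $\psi\in\mathcal K$ be supported in $E$, and take $\varphi$ from (16). Write $\psi=\varphi+\psi_1-\chi$, where $\psi_1=(\psi-\varphi)^+$ and $\chi=(\varphi-\psi)^+$. These two functions have norm at most $\|\psi\|/2$, and $\psi_1$ is again supported in $E$. By (16), and by (15) applied to $\chi$,
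$$T\psi\le\tfrac32t\|\psi\|\ell_1+T\psi_1\quad\text{on }\Omega\setminus E.$$
Iteration gives $T\psi\le3t\|\psi\|\ell_1$ on $\Omega\setminus E$, where $T\psi=tW\psi$. Combining this with (15) and splitting into positive and negative parts, we get
$$|P_{\Omega\setminus E}WP_E\psi|\le6\|\psi\|\ell_1\quad\text{for all }E\text{ and all }\psi\in Y.\tag{17}$$

For the diagonal blocks we use the identity
$$(P_EQ_0P_E)(P_EWP_E)=P_ES_uP_E-P_EQ_0P_{\Omega\setminus E}WP_E.$$
By (17), the right-hand side has norm at most $\|P_E\ell_0\|+6\|P_E(I+H)\ell_1\|$. The operator $P_EQ_0P_E$ is bounded below on $P_EY$ by $\|Q_0^{-1}\|^{-1}$. So there is $\ell_2\in\mathcal K$, independent of $u$ and $E$, with
$$\|P_EWP_E\|\le\|P_E\ell_2\|.\tag{18}$$

Given $\delta>0$, partition $\Omega$ into countably many sets $E_i$, each of which is an atom or satisfies $\|P_{E_i}\ell_2\|\le\delta$. Then
$$W\psi=\sum_iP_{E_i}WP_{\Omega\setminus E_i}\psi+\sum_{\text{atoms}}P_{E_i}WP_{E_i}\psi+\sum_{\text{other }E_i}P_{E_i}WP_{E_i}\psi.$$
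The first sum has modulus at most $6\|\psi\|\ell_1$ by (17). The second has modulus at most $\|\psi\|\ell_2$ by (18), because functions are constant on atoms. The third has norm at most $\delta\|\psi\|$. Order intervals are closed, so $|W\psi|\le\|\psi\|(6\ell_1+\ell_2)$. Applying $Q_0$ gives (13).

*Linear families.* Under (ii), Proposition 2.1 still applies, and (15) for $u=r$ and $u=-r$ gives (17) directly. Hence (i), (ii) and (13) are equivalent. If (13) holds and $e_1,\dots,e_n$ are orthonormal, then testing on a countable dense set of unit vectors in their span gives $\sum(Se_j)^2\le\ell^2$. Thus $S$ is Hilbert–Schmidt. Conversely, a Hilbert–Schmidt operator satisfies (13) with $\ell=(\sum(Se_j)^2)^{1/2}$, where $(e_j)$ is an orthonormal basis. ■

**Example 4.1** In $L^2(0,1)$ let $Q(u)=I+uS$ with $S=\sum_j\lambda_j\langle\cdot,r_j\rangle r_j$, where the $r_j$ are the Rademacher functions. By (9), $\Gamma$ is order-Lipschitz at $0$ for every bounded sequence $(\lambda_j)$. By Theorem 4.2, $\mathcal M$ is l.u.o-Lipschitz at $0$ exactly when $\sum\lambda_j^2<\infty$.

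We turn to order-calmness, which can hold with no order assumption on the perturbation. Condition (ii) below says that $-Q_0\mathcal K+[-\ell,\ell]$ contains the unit ball. It is an analogue of the compactly epi-Lipschitz property of Borwein and Strójwas (1985), with an order interval in place of a compact set.

**Theorem 4.3** *Let $Q_0\in\mathcal Q$ and $y_0\in\mathrm{Eff}(\mathcal E(Q_0))$. The following are equivalent:*

*(i) $\mathcal M$ is order-calm at $(u_0,y_0)$ for every normed space $U$ and every family $Q(u)\in\mathcal Q$ with $\|Q(u)-Q_0\|=O(t)$,*

*(ii) there is $\ell\in\mathcal K$ such that $\|\xi\|\le\langle|\xi|,\ell\rangle$ whenever $Q_0\xi\in\mathcal K$.*

*In particular, (i) does not depend on $y_0$.*

*Proof.* $(i)\to(ii)$. Let $U$ be the space of bounded symmetric operators, $u_0=0$, and $Q(u)=Q_0+u$ for small $u$. Let $V,r,\ell$ be given by order-calmness. Write $y_0=-Q_0\varphi_0$ with $\varphi_0\in\mathcal K$ and $\|\varphi_0\|_{Q_0}=1$. Fix $0<\rho\le r$ so small that, whenever $\|u\|=\rho$,
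$$\|\varphi_0\|_{Q(u)}\le2\quad\text{and}\quad y_u=-Q(u)\varphi_0/\|\varphi_0\|_{Q(u)}\in V.$$

Let $\xi$ be a unit vector with $Q_0\xi\in\mathcal K$. There is $u\in U$ with $\|u\|=\rho$ and $u\varphi_0=-\rho\|\varphi_0\|\xi$, namely a multiple of a reflection or of the identity. Since $\langle\cdot,\xi\rangle\le0$ on $\mathcal M(0)$, order-calmness gives $\langle y_u,\xi\rangle\le\rho\langle|\xi|,\ell\rangle$. As $-Q(u)\varphi_0=y_0+\rho\|\varphi_0\|\xi$, we obtain
$$\rho\|\varphi_0\|\le\langle|\xi|,2\rho\ell+|y_0|\rangle,$$
which proves (ii).

$(ii)\to(i)$. Put $\mathcal C=-Q_0\mathcal K$ and $p(y)=\|y\|_{Q_0^{-1}}$. By (2), $\mathcal M(u_0)=\{y\in\mathcal C\mid p(y)=1\}$. The set $\mathcal C+[-\ell,\ell]$ is closed and convex. Its support function equals $\langle|\xi|,\ell\rangle$ if $Q_0\xi\in\mathcal K$, and $+\infty$ otherwise. Hence
$$B_Y\subset\mathcal C+[-\ell,\ell].\tag{19}$$

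Let $\beta=\|Q_0^{-1}\|^{1/2}(1+\|\ell\|)$. Suppose that $\|y-y_0\|<1/(4\beta)$ and that $\|y-\eta\|\le d\le1/(4\beta)$ for some $\eta\in\mathcal M(u_0)$. We claim that
$$y\in\mathcal M(u_0)+d[-\ell',\ell'],\qquad\ell'=2(\beta|y_0|+\ell).\tag{20}$$
For $s=\pm2\beta d$ the vector $e=y-\eta+s(y_0-\eta)$ has norm at most $2d$. By (19), $e=c+z$ with $c\in\mathcal C$ and $|z|\le2d\ell$. Then $p(c)\le2\beta d=|s|\le 1/2$. The point
$$y_s=(1+s)\eta+c=y+sy_0-z$$
belongs to the convex set $\mathcal C\cap(y+d[-\ell',\ell'])$. We have $p(y_s)\ge1$ for $s=2\beta d$, and $p(y_s)\le1$ for $s=-2\beta d$. So this convex set contains a point with $p=1$, which is (20). For $y\in\mathcal M(u)$ we may take $d=Ct$ by (2), and (i) follows. ■

**Proposition 4.1** *The operators satisfying condition (ii) of Theorem 4.3 form a norm-open subset of $\mathcal Q$. For $Y=\ell^2$ this set is empty. For $Y=L^2(0,1)$ it does not contain $I$, but its closure does.*

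*Proof.* Let $Q_0$ satisfy the condition and let $\delta=\|I-Q_0^{-1}Q\|$. If $Q\xi\in\mathcal K$, then applying the condition to $Q_0^{-1}Q\xi$ gives
$$\|\xi\|\le\langle|\xi|,\ell\rangle+\delta(1+\|\ell\|)\|\xi\|.$$
This proves openness.

For a disjoint sequence $(f_n)$, the vectors $\xi_n=Q_0^{-1}f_n$ are weakly null and bounded away from zero. If $Y=\ell^2$ or $Q_0=I$, then $\langle|\xi_n|,\ell\rangle\to0$ for every $\ell$, so the condition fails.

Now let $Y=L^2(0,1)$. Let $R$ vanish on the constants and map the functions of mean zero isometrically onto the closed span of the Rademacher functions. For $0<\varepsilon<1/2$ put $G=I+\varepsilon(R+R^*)\in\mathcal Q$. Take $k\in\mathcal K$ with $\|k\|=1$, and let $a=\|k\|_1\in[0,1]$. Since $G1=1$, we have $\|Gk\|_1\ge\langle Gk,1\rangle=a$.

On the range of $R$, Khintchine's inequality gives $\|x\|_4\le2\|x\|$, and hence $\|x\|\le4\|x\|_1$ by Hölder's inequality. By duality, $\|R^*k\|\le2\|k\|_{4/3}\le2\sqrt a$. Since $\|Rk\|=\sqrt{1-a^2}$, it follows that
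$$\|Gk\|_1\ge\max\Big\{a,\ \frac\varepsilon4\sqrt{1-a^2}-a-2\varepsilon\sqrt a\Big\}.$$
The right-hand side has a positive minimum over $[0,1]$. Thus $Q_0=G^{-1}$ satisfies the condition with a constant function $\ell$, and $Q_0\to I$ as $\varepsilon\to0$. ■

Combined with Theorem 4.1, this gives a linear family in $L^2(0,1)$ for which $\Gamma$ is order-Lipschitz at $0$ and $\mathcal M$ is order-calm at every $(0,y_0)$, $y_0\in\mathcal M(0)$, but $\mathcal M$ is not l.u.o-Lipschitz at $0$.

## 5. Conclusions

For a linear perturbation $I+uS$ of the ball, boundedness of $S$ makes the sets and their efficient points Lipschitz in norm. The sets are order-Lipschitz exactly when $S$ has finite block variation, and the efficient points exactly when $S$ is Hilbert–Schmidt. In infinite dimensions these three classes are distinct. Efficient points can therefore be order-Lipschitz without order containment, but no nondegenerate ellipsoid passes this property from $\Gamma$ to $\mathcal M$ for all perturbations.

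We have not characterized order-Lipschitz continuity of $\mathcal M$ when $Q_0$ is not diagonally dominant. Ellipsoids with noninvertible $Q_0$ are also not covered.
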